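# On the Limit Profiles and Exact Rates of the Gradient Projection Method in Bang-Bang Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic shape of the gradient projection iterates near a bang-bang control. The problem is smooth and control-affine, the starting control is Lipschitz continuous, and the stepsizes are bounded and non-summable. For convex problems whose switching function has only simple interior zeros, we prove that convergent iterates, after rescaling, approach clipped linear functions. This gives the exact leading terms of the errors and an asymptotically exact error estimator. For a scalar control with one simple switch and negative curvature, under the second order sufficient condition, two explicit one-sided profiles appear and the symmetric profile is unstable. Finally, we allow multiple zeros in controllable single-input linear Mayer problems with real spectrum and strongly convex terminal cost. If the optimal control switches and the switching function does not vanish identically, then with the usual stepsizes the squared error has exact order $k^{-1}$ or $k^{-1/3}$, however large the multiplicities are.

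**Keywords:** Gradient projection method, Bang-bang control, Asymptotic profile, Exact convergence rate, Symmetry breaking.

**Mathematics Subject Classification (2020).** 49J30, 49M05, 65K10, 90C25.

## 1 Introduction

Optimal control problems in which the control enters linearly are not coercive, and their solutions are typically discontinuous. The behaviour of a numerical method then depends on how the switching function vanishes [6, 12]. Upper error bounds under conditions of this kind are known for the conditional gradient method [8] and for iterative Bregman regularization [10].

The gradient projection method was studied in [5, 9, 11]. For convex problems whose switching function has zeros of order at most $\theta$, Preininger and Vuong [11] proved that $\|u_k-u^*\|^2=O(k^{-1/\theta})$ in $L^2$. The corresponding bound $O(k^{-1-1/\theta})$ for the cost goes back to Dunn [5]. The exponent is shown to be sharp in [11] by an example without dynamics. There the gradient is a fixed function $\sigma$, and the iterates are clipped multiples of $-\sigma$.

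In this paper we ask whether that example is typical. *What do the iterates of a given control problem look like, and what is their actual error?* We consider the problem

$$\text{minimize } J(u):=g(x(T))+\int_0^T\big(h_0(t,x(t))+\langle h_1(t,x(t)),u(t)\rangle\big)\,dt \tag{1.1}$$

subject to

$$\dot x(t)=f_0(t,x(t))+f_1(t,x(t))u(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in[-1,1]^m. \tag{1.2}$$

The gradient projection method (GPM) is

$$u_{k+1}=P\big(u_k-\lambda_k\nabla J(u_k)\big),\qquad \mu_k:=\lambda_0+\dots+\lambda_{k-1}, \tag{1.3}$$

where $P$ clips each component to $[-1,1]$. We assume that $u_0$ is Lipschitz continuous, that the stepsizes are bounded and non-summable, and that $u_k\to u^*$.

Suppose first that the zeros of the switching function are simple and interior, with slopes of modulus $a_j$. The iterates then differ from $u^*$ only in layers of width $O(1/\mu_k)$. Inside these layers the perturbation of the gradient is as large as the gradient itself, so it cannot be neglected. Its effect is governed by a matrix $K$, the Hessian kernel of $J$ evaluated at the switching times.

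If $J$ is convex, then $K$ is positive semidefinite and we prove that the layers converge to clipped linear functions (Theorem 3.3). If $K$ is also nonsingular, the starting control is forgotten and

$$\mu_k\|u_k-u^*\|^2\to\frac23\sum_j\frac1{a_j},\qquad \mu_k^2\big(J(u_k)-J(u^*)\big)\to\frac13\sum_j\frac1{a_j}.$$

The size of $K$ does not enter these limits, but its sign matters. For a scalar control with one switch and $-a/2<K<0$, the iterates can approach the switching time from one side. They do so along an explicit logarithmic profile, and the limit for the cost is then more than four times as large (Theorem 3.5).

For multiple zeros the example can give the wrong exponent. In a class of Mayer problems that includes chains of integrators with strongly convex terminal cost, we show that the exponent is always $1$ or $1/3$ (Theorem 3.6). For $\theta>3$ this improves the bounds of [5, 11].

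We know of no earlier description of the limit profiles of the GPM. Transition layers of Tikhonov regularized controls are studied in [13]. Profiles of gradient flows of homogeneous functionals, a class which excludes box constraints, are studied in [3]. The idea of seeking a Lyapunov function in self-similar variables comes from nonlinear diffusion [4], and one comparison argument follows the pattern used for monotone systems [2].

Section 2 contains the assumptions and auxiliary results. The theorems are proved in Section 3 and illustrated in Section 4. Section 5 lists what remains open.

## 2 Preliminaries

Let $\mathcal U$ be the set of admissible controls. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$ and $L^\infty$. The letters $C$ and $\beta$ denote positive constants that may change from line to line and do not depend on $k$.

**Assumption (C1).** The functions $f_0,f_1,h_0,h_1,g$ are of class $C^3$, and $\langle x,f_0(t,x)+f_1(t,x)u\rangle\le C(1+|x|^2)$ for all $t\in[0,T]$, $x\in\mathbb R^n$, $u\in[-1,1]^m$.

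Let $H=\langle p,f_0+f_1u\rangle+h_0+\langle h_1,u\rangle$. For $u\in\mathcal U$ let $x[u]$ be the state, and let $p[u]$ solve $\dot p=-H_x$, $p(T)=\nabla g(x(T))$. Then $\sigma[u]:=\nabla J(u)=H_u(\cdot,x[u],p[u])$. These functions are bounded and Lipschitz in $t$, uniformly in $u$. By Gronwall's inequality,

$$\|x[u]-x[w]\|_\infty+\|p[u]-p[w]\|_\infty+\|\sigma[u]-\sigma[w]\|_\infty\le C\|u-w\|_1. \tag{2.1}$$

We fix $u^*\in\mathcal U$ and put $x^*=x[u^*]$, $\sigma^*=\sigma[u^*]$ and $J^*=J(u^*)$.

**Assumption (C2).** We have $u_i^*=-\operatorname{sgn}\sigma_i^*$ for all $i$. The pairs $(i,t)$ with $\sigma_i^*(t)=0$ form a finite set $\{(i_j,\tau_j)\}_{j=1}^s$ with $s\ge1$. Each $\tau_j$ lies in $(0,T)$, and $\alpha_j:=\dot\sigma^*_{i_j}(\tau_j)$ exists and is nonzero. Either the times $\tau_j$ are distinct or $J$ is convex.

Put $a_j=|\alpha_j|$. Fix $\delta_0>0$ so that the intervals $I_j=[\tau_j-\delta_0,\tau_j+\delta_0]$ lie in $(0,T)$ and are disjoint for different times. For a vector function $v$, let $v^j$ be the restriction of $v_{i_j}$ to $I_j$. Let $\mathcal U_\delta$ consist of all $u\in\mathcal U$ such that $u_i(t)=u_i^*(t)$ unless $i=i_j$ and $|t-\tau_j|\le\delta$ for some $j$.

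Evaluate $A=(f_0+f_1u)_x$, $B=f_1$, $H_{xx}$ and $H_{ux}$ along the extremal. Let $\Phi$ be the transition matrix of $A$, and let $Q$ solve

$$-\dot Q=A^\top Q+QA+H_{xx},\qquad Q(T)=\nabla^2g(x^*(T)).$$

Define

$$\mathcal K(t,t')=\big(H_{ux}(t)+B(t)^\top Q(t)\big)\Phi(t,t')B(t')\quad\text{for }t\ge t',$$

and $\mathcal K(t,t')=\mathcal K(t',t)^\top$ for $t<t'$. The *curvature matrix* $K\in\mathbb R^{s\times s}$ has the entries $K_{jj'}=\mathcal K_{i_ji_{j'}}(\tau_j,\tau_{j'})$.

**Lemma 2.1.** *Let (C1)–(C2) hold. Then $K$ is symmetric, and for $\delta\le\delta_0$, $u,w\in\mathcal U_\delta$ and $t\in I_j$,*

$$|\dot\sigma^j[u](t)-\alpha_j|\le C\big(\|u-u^*\|_1+|t-\tau_j|\big), \tag{2.2}$$

$$\Big|\sigma^j[u](t)-\sigma^j[w](t)-\sum_{j'}K_{jj'}\int_{I_{j'}}(u^{j'}-w^{j'})\Big|\le C\big(\delta+|t-\tau_j|\big)\|u-w\|_1. \tag{2.3}$$

*If $J$ is convex, then $K$ is positive semidefinite.*

**Proof.** Differentiation in $t$ gives

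$$\dot\sigma[u]=F(t,x,p)+G(t,x,p)u,\qquad G=H_{ux}f_1-(H_{ux}f_1)^\top,$$

with $F$ and $G$ of class $C^1$.

We first show that convexity forces $G=0$ along every admissible control $u$. This is Goh's condition [7]. Fix $t_0\in(0,T)$ and let $G_0$ be the value of $G$ at $t_0$. Let $Y:[0,1]\to\mathbb R^m$ run at unit speed through a circle in the $(i,i')$-plane, starting and ending at $0$. Replace $u$ on $[t_0,t_0+\varepsilon]$ by $\dot Y((t-t_0)/\varepsilon)$ to get $u_\varepsilon$, and by $0$ to get $w_\varepsilon$. Monotonicity of $\nabla J$, integration by parts and (2.1) give

$$0\le\langle\sigma[u_\varepsilon]-\sigma[w_\varepsilon],u_\varepsilon-w_\varepsilon\rangle=-\varepsilon^2\int_0^1\langle G_0\dot Y,Y\rangle+O(\varepsilon^3).$$

The integral is $2(G_0)_{ii'}$ times the signed area of the circle. Using both orientations we get $G_0=0$.

If instead the $\tau_j$ are distinct, then the components of $u\in\mathcal U_\delta$ other than $u_{i_j}$ are fixed constants on $I_j$, and $G_{i_ji_j}=0$. In both cases $\dot\sigma^j[u](t)$ is therefore a fixed $C^1$ function of $(t,x[u](t),p[u](t))$. Now (2.2) follows from (2.1).

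Next, the differences $\Delta x,\Delta p$ of the states and costates of $u$ and $w$ satisfy

$$\Delta\dot x=A\Delta x+B(u-w),\qquad -\Delta\dot p=A^\top\Delta p+H_{xx}\Delta x+H_{ux}^\top(u-w)$$

up to remainders of $L^1$-norm at most $C\delta\|u-w\|_1$. The relations $\Delta p(T)=Q(T)\Delta x(T)$ and $\sigma[u]-\sigma[w]=H_{ux}\Delta x+B^\top\Delta p$ hold with uniform errors of the same size. Variation of constants for $\Delta x$ and $\Delta p-Q\Delta x$ yields

$$\Big\|\sigma[u]-\sigma[w]-\int_0^T\mathcal K(\cdot,t')(u-w)(t')\,dt'\Big\|_\infty\le C\delta\|u-w\|_1.$$

The kernel is Lipschitz on either side of the diagonal, and its jump across the diagonal is $G$. Hence $\mathcal K_{i_ji_{j'}}$ is Lipschitz on $I_j\times I_{j'}$. This gives (2.3) and the symmetry of $K$.

Finally let $J$ be convex and $y\in[-1,1]^s$. Choose $u,w\in\mathcal U_\varepsilon$ with $u^j-w^j=y_j\mathbf 1_{[\tau_j,\tau_j+\varepsilon]}$. By (2.3), $0\le\langle\sigma[u]-\sigma[w],u-w\rangle=\varepsilon^2y^\top Ky+O(\varepsilon^3)$. Q.E.D.

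The next estimate is standard, see [12] and [11, Lemma 2.3].

**Lemma 2.2.** *Let $Z\subset[0,T]$ be finite and nonempty. Suppose that $|v_i|\le2$ and $\psi_i(t)v_i(t)\ge\gamma\operatorname{dist}(t,Z)|v_i(t)|$ for all $i$, where $\gamma>0$. Then $\langle\psi,v\rangle\ge\beta\|v\|_1^2$, with $\beta$ depending only on $\gamma$, $m$ and $Z$.*

**Proof.** Minimize the right side of $\|v\|_1\le4m|Z|\varepsilon+\langle\psi,v\rangle/(\gamma\varepsilon)$ over $\varepsilon>0$. Q.E.D.

For $v=u-u^*$ put

$$\ell(u)=\langle\sigma^*,v\rangle,\qquad q(u)=\sum_{j,j'}K_{jj'}\int_{I_j}v^j\int_{I_{j'}}v^{j'}.$$

Under (C1)–(C2), Lemma 2.2 gives $\ell\ge\beta\|v\|_1^2$. Applying (2.3) along the segment from $u^*$ to $u\in\mathcal U_\delta$, we obtain

$$\langle\sigma[u],v\rangle=\ell+q+O(\delta\ell),\qquad J(u)-J^*=\ell+\tfrac12q+O(\delta\ell). \tag{2.4}$$

For $m=s=1$ we drop the index $j$ and put $\kappa:=2K/a$. By (2.4), moving the switching time by $\varepsilon$ changes the cost by $a(1+\kappa)\varepsilon^2+O(|\varepsilon|^3)$. Thus $\kappa>-1$ is the usual second order sufficient condition, cf. [1].

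**Lemma 2.3.** [11, Theorems 3.2 and 3.6, inequality (3.9)] *Let $J$ be convex with $L$-Lipschitz gradient, and let $J(u)-J^*\ge\beta\|u-u^*\|^{2\theta+2}$ on $\mathcal U$ for some $\theta>0$. If $0<\lambda_{\min}\le\lambda_k\le1/L$, then $J(u_k)$ is nonincreasing, $\|u_k-u^*\|^2\le Ck^{-1/\theta}$, and*

$$2\lambda_k\big(J(u_{k+1})-J^*\big)\le\|u_k-u^*\|^2-\|u_{k+1}-u^*\|^2.$$

*If $\lambda_k\to0$ and $\mu_k\to\infty$, then $\|u_k-u^*\|\to0$.*

**Assumption (C3).** The control $u_0$ is Lipschitz continuous, the stepsizes $\lambda_k>0$ are bounded, $\mu_k\to\infty$, and $\|u_k-u^*\|\to0$.

For convex problems satisfying (C1)–(C2), the last requirement is automatic under either stepsize rule of Lemma 2.3. Some restriction on $u_0$ is needed for lower bounds, as the choice $u_0=u^*$ shows.

**Lemma 2.4.** *Let the $\lambda_k$ be bounded with $\mu_k\to\infty$, and let $\varepsilon_k>0$ be nonincreasing for $k\ge k_0$. Suppose there are $\rho<1$ and $M>0$ such that $\varepsilon_k\le\rho\varepsilon_l$ whenever $k>l\ge k_0$ and $(\mu_k-\mu_l)\varepsilon_l\ge M$. Then $\varepsilon_k=O(1/\mu_k)$.*

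**Proof.** Let $k_{\nu+1}$ be the first $k$ with $(\mu_k-\mu_{k_\nu})\varepsilon_{k_\nu}\ge M$. Then $\mu_{k_{\nu+1}}-\mu_{k_\nu}\le C/\varepsilon_{k_\nu}$ and $\varepsilon_{k_{\nu+1}}\le\rho\varepsilon_{k_\nu}$. Summing a geometric series gives $\mu_{k_{\nu+1}}\le C/\varepsilon_{k_\nu}$. Hence $\mu_k\varepsilon_k\le C$ for $k_\nu\le k<k_{\nu+1}$. Q.E.D.

## 3 Convergence Analysis

We write $v_k=u_k-u^*$, $\sigma_k=\sigma[u_k]$, $e_k=J(u_k)-J^*$, $\ell_k=\ell(u_k)$ and $q_k=q(u_k)$. Two properties of (1.3) will be used throughout. First, if $-u_i^*(t)\sigma_{\nu,i}(t)\ge\gamma\ge0$ for $l\le\nu<k$, then

$$|v_{k,i}(t)|\le\big(|v_{l,i}(t)|-\gamma(\mu_k-\mu_l)\big)_+. \tag{3.1}$$

Second, all iterates are Lipschitz continuous if $u_0$ is, and

$$\dot u_{k+1,i}(t)\in\{0,\ \dot u_{k,i}(t)-\lambda_k\dot\sigma_{k,i}(t)\}\quad\text{for a.e. }t. \tag{3.2}$$

Under (C1)–(C3) we have $\sigma_k\to\sigma^*$ uniformly. By (3.1), the least $\delta_k$ with $u_k\in\mathcal U_{\delta_k}$ is therefore defined for large $k$ and tends to $0$. It is positive because $u_k$ is continuous. We first bound this width.

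**Proposition 3.1.** *Let (C1)–(C3) hold. Then $\delta_k=O(1/\mu_k)$ in each of the following cases:*

*(i) $K$ is positive semidefinite;*

*(ii) $m=s=1$ and $|\kappa|<1$.*

*In case (ii), for all small $\delta_*>0$, the set $\mathcal U_{\delta_*}$ is invariant under (1.3), and every GPM sequence that enters it converges to $u^*$.*

**Proof.** (i) Let $k$ be large, $d_k=u_{k+1}-u_k$ and $\bar\delta_k=\delta_k+\delta_{k+1}$. Then $\|d_k\|_1^2\le C\bar\delta_k\|d_k\|^2$. The variational inequality of the projection, tested with $u_k$ and with $u^*$, gives

$$\lambda_k\langle\sigma_k,d_k\rangle\le-\|d_k\|^2,\qquad \|v_{k+1}\|^2\le\|v_k\|^2-\|d_k\|^2-2\lambda_k\langle\sigma_k,v_{k+1}\rangle.$$

By the first inequality and (2.1), $e_{k+1}-e_k\le-\|d_k\|^2/\lambda_k+C\|d_k\|_1^2\le0$. Moreover,

$$2\lambda_k|\langle\sigma_k-\sigma_{k+1},v_{k+1}\rangle|\le C\lambda_k\|d_k\|_1\|v_{k+1}\|_1\le\|d_k\|^2+C\lambda_k\bar\delta_k\ell_{k+1}.$$

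The second inequality and (2.4) now yield

$$\|v_{k+1}\|^2\le\|v_k\|^2-2\lambda_k(\ell_{k+1}+q_{k+1})+C\lambda_k\bar\delta_k\ell_{k+1}. \tag{3.3}$$

Since $0\le q_k\le C\ell_k$, (2.4) shows that $e_k$ and $\ell_k$ are comparable. Summing (3.3), we find for large $l<k$

$$\beta(\mu_k-\mu_l)e_k\le\|v_l\|^2\le2\|v_l\|_1\le C\sqrt{e_l}.$$

Lemma 2.4 applies to $\sqrt{e_k}$. Hence $\|v_k\|_1$ and $\|\sigma_k-\sigma^*\|_\infty$ are $O(1/\mu_k)$. Use (3.1) with $\mu_k/3\le\mu_l\le\mu_k/2$. It shows that $v_{k,i}(t)=0$ wherever $|\sigma_i^*(t)|\ge C/\mu_k$, for a sufficiently large $C$. This proves the claim.

(ii) Fix $\rho\in(|\kappa|,1)$ and let $u\in\mathcal U_\delta$. The function $u-u^*$ has opposite signs on the two sides of $\tau$, so $|\int(u-u^*)|\le2\delta$. For $t\in I$ with $|t-\tau|\ge\rho\delta$, Lemma 2.1 gives

$$-u^*(t)\sigma[u](t)\ge a(1-|\kappa|/\rho)|t-\tau|-C(t-\tau)^2.$$

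Outside a fixed neighbourhood of $\tau$, the function $|\sigma^*|$ is bounded below and (2.1) applies. Hence there are $\gamma,\delta_*>0$ such that $-u^*\sigma[u]\ge\gamma\delta$ for $|t-\tau|\ge\rho\delta$ whenever $\delta\le\delta_*$.

By (3.1), each such $\mathcal U_\delta$ is invariant, and $\delta_k\le\rho\delta_l$ as soon as $\gamma\delta_l(\mu_k-\mu_l)\ge2$. Lemma 2.4 completes the proof. Q.E.D.

We now magnify the layers. For $\xi\in\mathbb R$ put

$$U_k^j(\xi)=u_k^j\Big(\tau_j+\frac{\xi}{\alpha_j\mu_k}\Big),\qquad V_k^j(\xi)=U_k^j(\xi)+\operatorname{sgn}\xi,$$

with $U_k^j(\xi)=-\operatorname{sgn}\xi$ when the argument leaves $I_j$. Then $\xi V_k^j\ge0$. If $\delta_k=O(1/\mu_k)$, all $V_k^j$ with large $k$ vanish outside a fixed interval $[-R,R]$. Define vectors $c_k,b_k,y_k\in\mathbb R^s$ and the relative stepsize $\eta_k$ by

$$c_k^j=U_k^j(0),\qquad b_k^j=-\mu_k\sigma_k^j(\tau_j),\qquad y_k^j=\frac1{a_j}\int V_k^j\,d\xi,\qquad \eta_k=\frac{\lambda_k}{\mu_k}.$$

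Under (C3) we have $\eta_k=O(1/\mu_k)$, $\sum\eta_k=\infty$ and $\sum\eta_k\mu_k^{-1}\log\mu_k<\infty$.

**Proposition 3.2.** *Let (C1)–(C3) hold and $\delta_k=O(1/\mu_k)$. Then for large $k$, uniformly for $\xi$ in bounded sets,*

$$U_{k+1}^j\big((1+\eta_k)\xi\big)=P\Big(U_k^j(\xi)+\eta_k\big(b_k^j-\xi+O(|\xi|/\mu_k)\big)\Big),\qquad b_k=-Ky_k+O(1/\mu_k). \tag{3.4}$$

*Moreover,*

$$-1-C\frac{\log\mu_k}{\mu_k}\le(U_k^j)'\le0\ \text{ a.e.},\qquad \|U_{k+1}^j-U_k^j\|_\infty\le C\eta_k. \tag{3.5}$$

**Proof.** Since $\|v_k\|_1=O(1/\mu_k)$, (3.4) is (1.3) rewritten by means of (2.2) and (2.3).

On a fixed neighbourhood of $\tau_j$ we have $\dot\sigma_k^j/\alpha_j\ge1/2$ for large $k$. There (3.2) gives

$$(\dot u_{k+1}^j/\alpha_j)_+\le(\dot u_k^j/\alpha_j-\lambda_k/2)_+.$$

As $\mu_k\to\infty$, it follows that $(U_k^j)'\le0$ eventually.

For $|t-\tau_j|\le R/(a_j\mu_k)$ and a fixed large $k_0$, (3.2) and (2.2) give

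$$|\dot u_k^j(t)|\le C+\sum_{\nu=k_0}^{k-1}\lambda_\nu\Big(a_j+\frac C{\mu_\nu}\Big)\le a_j\mu_k+C\log\mu_k.$$

This is the lower bound in (3.5). The last estimate follows from these slope bounds and (3.4), since $b_k$ is bounded. Q.E.D.

The slope bound leads to an almost monotone quantity, from which we obtain the first main result.

**Theorem 3.3.** *Let (C1)–(C3) hold and let $K$ be positive semidefinite, as is the case for convex $J$. Then there is $c\in[-1,1]^s$ such that*

$$U_k^j(\xi)\to P(c^j-\xi)\quad\text{uniformly on }\mathbb R,\qquad j=1,\dots,s.$$

*The vector $(c^j/a_j)_j$ lies in $\ker K$. In particular, if $K$ is nonsingular, then $c=0$ and $\|u_k-P(-\mu_k\sigma^*)\|_\infty\to0$.*

**Proof.** *Step 1: a monotonicity formula.* Let $U:\mathbb R\to[-1,1]$ be Lipschitz, and suppose that $V=U+\operatorname{sgn}$ has compact support. Integration by parts on each half-line gives

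$$\Delta(U):=\int\Big(\xi V-\frac12V^2\Big)d\xi=\int\xi V\,(1+U')\,d\xi. \tag{3.6}$$

If $U'\ge-1$, then $\Delta(U)\ge0$. Equality means that $U'=-1$ a.e. where $V\neq0$, that is, $U(\xi)=P(U(0)-\xi)$. Put

$$E_k=\mu_k\|v_k\|^2=\sum_j\frac1{a_j}\int(V_k^j)^2,\qquad D_k=\sum_j\frac{\Delta(U_k^j)}{a_j}+y_k^\top Ky_k.$$

A change of variables shows that

$$D_k=\mu_k^2(\ell_k+q_k)-\tfrac12E_k+O(1/\mu_k).$$

By (3.5) and the first expression in (3.6), $|D_{k+1}-D_k|\le C\eta_k$. Multiply (3.3) by $\mu_k$ and add $\lambda_k\|v_{k+1}\|^2$ to both sides. Since $\bar\delta_k\ell_{k+1}=O(\mu_k^{-3})$, we get

$$E_{k+1}\le E_k-2\eta_kD_k+C\eta_k/\mu_k. \tag{3.7}$$

Let $\tilde D_k$ be defined like $D_k$, with $|1+U'|$ in place of $1+U'$ in (3.6). Then (3.5) gives $|D_k|\le\tilde D_k\le D_k+C\mu_k^{-1}\log\mu_k$. Summing (3.7), we obtain

$$\sum_k\eta_k\tilde D_k<\infty. \tag{3.8}$$

*Step 2: the cluster points.* The increments of $D_k^2$ are bounded by $C\eta_k|D_k|+C\eta_k^2$ and hence summable. So $D_k^2$ converges, and its limit is $0$ by (3.8) and $\sum\eta_k=\infty$.

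By the Arzelà–Ascoli theorem, $(U_k^1,\dots,U_k^s)$ is relatively compact in the uniform norm. Every cluster point satisfies $(U^j)'\ge-1$, so each term in the limit of $D_k$ is nonnegative and must vanish. Since $\int(P(c^j-\xi)+\operatorname{sgn}\xi)\,d\xi=2c^j$, we conclude that

$$\|U_k^j-P(c_k^j-\cdot)\|_\infty\to0,\qquad K(c_k^j/a_j)_j\to0,\qquad b_k\to0. \tag{3.9}$$

If $K$ is nonsingular, then $c_k\to0$ and the theorem follows.

*Step 3: convergence of $c_k$ for singular $K$.* Let $c$ be a cluster point of $(c_k)$. Call $k$ *good* if $|c_k-c|\le1/4$, and put

$$\chi_k^j=\int_{c^j-1/2}^{c^j+1/2}\big(U_k^j(\xi)+\xi\big)\,d\xi.$$

For large good $k$, (3.9) gives $\chi_k=c_k+o(1)$ and $|U_k^j|\le9/10$ on $|\xi-c^j|\le3/5$. On this interval $|V_k^j|\ge1/10$, and the projection in (3.4) is inactive. Thus, for $|\xi-c^j|\le1/2$ and $\xi'=\xi/(1+\eta_k)$,

$$U_{k+1}^j(\xi)+\xi=U_k^j(\xi)+\xi-\int_{\xi'}^{\xi}\big(1+(U_k^j)'\big)+\eta_kb_k^j+O(\eta_k/\mu_k).$$

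We integrate this over $\xi$. A given point $\zeta$ lies between $\xi'$ and $\xi$ for a set of $\xi$ of length at most $\eta_k|\zeta|$. Hence

$$\chi_{k+1}-\chi_k=-\eta_kKy_k+O(\eta_k\tilde D_k)+O(\eta_k/\mu_k).$$

Let $\Pi$ be the orthogonal projection onto $\ker K$. By (3.8), the increments of $\Pi\chi_k$ are absolutely summable over the good indices.

The linear map $z\mapsto(\Pi z,K(z^j/a_j)_j)$ is injective, because any $z$ in its kernel satisfies $\sum_j(z^j)^2/a_j=0$. Together with (3.9), this yields numbers $\rho_l\to0$ such that $|c_k-c_l|\le\rho_l$ whenever $l,\dots,k$ are all good.

Choose $l$ with $|c_l-c|+\rho_l\le1/8$ and $|c_{k+1}-c_k|\le1/8$ for all $k\ge l$. By induction every $k\ge l$ is good and $|c_k-c|\le|c_l-c|+\rho_l$. The right side can be made arbitrarily small, so $c_k\to c$. Q.E.D.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3 put $S=\sum_j1/a_j$ and $S_c=\sum_j(c^j)^2/a_j\in[0,S]$. Then*

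$$\mu_k\|u_k-u^*\|^2\to\tfrac23S+2S_c,\qquad \mu_k\|u_k-u^*\|_1\to S+S_c,\qquad \mu_k^2\big(J(u_k)-J^*\big)\to\tfrac13S+S_c.$$

*Moreover, the computable quantity $(\mu_k/\lambda_k)\|u_{k+1}-u_k\|$ is an asymptotically exact error estimator:*

$$\frac{\mu_k\|u_{k+1}-u_k\|}{\lambda_k\|u_k-u^*\|}\to1.$$

**Proof.** The first three limits follow by integrating the profile, using (2.4) and $Ky_k\to0$. For the last one write

$$\frac{\mu_k^3}{\lambda_k^2}\|u_{k+1}-u_k\|^2=\sum_j\frac1{a_j}\int(\phi_k^j)^2,\qquad \phi_k^j(\xi)=\frac{U_{k+1}^j((1+\eta_k)\xi)-U_k^j(\xi)}{\eta_k}.$$

The functions $\phi_k^j$ are uniformly bounded and vanish outside $[-R,R]$. If $|\xi-c^j|<1$, then $\phi_k^j(\xi)\to-\xi$ by (3.4).

Let $\xi>c^j+1$. Choose $\rho<1$ with $\rho\xi>c^j+1$, and $l=l(k)$ with $\mu_l/\mu_k\to\rho$. At $t=\tau_j+\xi/(\alpha_j\mu_k)$ we have $v_l^j(t)\to0$ and $\sigma_\nu^j(t)=(\xi+o(1))/\mu_k$ for $l\le\nu\le k$. By (3.1), $\phi_k^j(\xi)=0$ for large $k$. The case $\xi<c^j-1$ is symmetric.

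Dominated convergence gives the limit $\sum_ja_j^{-1}\int_{c^j-1}^{c^j+1}\xi^2d\xi=\frac23S+2S_c$, which is also the limit of $\mu_k\|v_k\|^2$. Q.E.D.

Thus for simple interior zeros the orders in [5, 11] are attained in every problem and from every starting control covered by Theorem 3.3.

We turn to negative curvature. For $b>0$ define the one-sided profile

$$W_b(\xi)=\begin{cases}1,&\xi\le b,\\ \max\{-1,\ 1+b-\xi+b\log(\xi/b)\},&\xi>b.\end{cases}$$

It reaches $-1$ at $\xi=b(1+r)$, where $r=r(b)>0$ solves $b(r-\log(1+r))=2$. The function $r(b)$ is a decreasing bijection of $(0,\infty)$. Also,

$$\omega(r):=\frac{2(r-\log(1+r))}{r^2}=\int_0^1\frac{2z}{1+rz}\,dz$$

decreases strictly from $1$ to $0$. Integration by parts gives

$$M(b):=\int_0^\infty(W_b+1)\,d\xi=\frac{b^2r^2}2=\frac{2b}{\omega(r)},\qquad \int_0^\infty\xi(W_b+1)\,d\xi=b^3\Big(\frac{r^3}6+\frac{r^2}4\Big). \tag{3.10}$$

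**Theorem 3.5.** *Let (C1)–(C3) hold with $m=s=1$ and $-1<\kappa<0$. Let $r^*$ solve $\omega(r^*)=|\kappa|$, and put $\Lambda=4/(|\kappa|r^*)$ and $b^*=\Lambda/r^*$. Then:*

*(i) $U_k$ converges uniformly to one of the functions $P(-\xi)$, $W_{b^*}(\xi)$, $-W_{b^*}(-\xi)$.*

*(ii) In the first case $a\mu_k\|v_k\|_1\to1$ and $a\mu_k^2e_k\to1/3$. In the other two cases*

$$a\mu_k\|v_k\|_1\to\frac{\Lambda^2}2,\qquad a\mu_k^2e_k\to\frac{\Lambda^3}6.$$

*Here $\Lambda>2$, and $\Lambda\to2$ as $\kappa\uparrow0$.*

*(iii) The first case is unstable. If it occurs, then for small $\delta_*$ and every large $l$, replacing $u_l$ by any Lipschitz $\tilde u_l\in\mathcal U_{\delta_*}$ with $\tilde u_l\ge u_l$ and $\tilde u_l(\tau)>u_l(\tau)$ changes the limit to $W_{b^*}$.*

**Proof.** Propositions 3.1 and 3.2 apply, and (3.4) gives

$$c_{k+1}=P(c_k+\eta_kb_k),\qquad b_k=\frac{|\kappa|}2\int V_k+O(1/\mu_k). \tag{3.11}$$

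These relations are invariant under the reflection $U(\xi)\mapsto-U(-\xi)$, which changes the signs of $c_k$ and $b_k$. The same is true of (3.4) and (3.5).

For fixed $\xi$ and large $k$ we follow the point $t=\tau+\xi/(\alpha\mu_k)$ through the earlier iterations. Put $z_\nu=u_\nu(t)$ and $\xi_\nu=\xi\mu_\nu/\mu_k$. Then $z_k=U_k(\xi)$ and

$$z_{\nu+1}=P\Big(z_\nu+\eta_\nu\big(b_\nu-\xi_\nu+O(|\xi_\nu|/\mu_\nu)\big)\Big),\qquad \nu_0\le\nu<k, \tag{3.12}$$

with $\nu_0$ large and independent of $k$.

*Case 1: $|c_k|=1$ for infinitely many $k$.* By reflection we may assume that $c_k=1$ infinitely often. For such a $k$, (3.5) gives $U_k=1$ on $\xi\le0$ and $\int V_k\ge2-o(1)$. If $k$ is large, then $b_k\ge|\kappa|/2$ and $c_{k+1}=1$. Hence $c_k=1$ for all large $k$, and

$$0<\underline b:=\liminf b_k\le\bar b:=\limsup b_k<\infty.$$

Let $\xi>0$ and $b>0$, and consider the recursion $z_{\nu+1}=P(z_\nu+\eta_\nu(b-\xi_\nu))$. Its increments before projection equal $(b/\xi_\nu-1)(\xi_{\nu+1}-\xi_\nu)$. They are positive while $\xi_\nu<b$, and their sum over these indices tends to infinity with $k$. So the value $1$ is reached during this phase. The remaining increments are nonpositive and form a Riemann sum, with mesh $O(1/\mu_k)$, for $\int_b^\xi(b/\zeta-1)\,d\zeta$. The final value therefore tends to $W_b(\xi)$.

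Since $P$ is monotone, we may compare (3.12) with this recursion for $b<\underline b$ and for $b>\bar b$. Letting $b$ tend to these bounds, we obtain

$$W_{\underline b}(\xi)\le\liminf U_k(\xi)\le\limsup U_k(\xi)\le W_{\bar b}(\xi).$$

By (3.11) and Fatou's lemma, $\underline b\ge\frac{|\kappa|}2M(\underline b)$ and $\bar b\le\frac{|\kappa|}2M(\bar b)$. By (3.10) this means

$$\omega(r(\bar b))\le|\kappa|\le\omega(r(\underline b)).$$

As $\omega(r(b))$ is strictly increasing in $b$, we get $\underline b=\bar b=b^*$. Thus $U_k\to W_{b^*}$, and the convergence is uniform by (3.5).

*Case 2: $|c_k|<1$ for all $k\ge\nu_0$.* Then $c_{k+1}=c_k+\eta_kb_k$. Put $\bar c=\limsup c_k$. We claim that along any subsequence with $c_k\to\bar c$,

$$\liminf U_k(\xi)\ge P(\bar c-\xi)\quad\text{for all }\xi. \tag{3.13}$$

For $\xi\ge0$ this follows from the slope bound (3.5). Let $\xi<0$. As $U_\nu$ is nonincreasing, $z_\nu\ge c_\nu>-1$. Let $l$ be the last index in $[\nu_0,k]$ with $z_l=1$, and put $l=\nu_0$ if there is none. The projection in (3.12) is inactive for $l\le\nu<k$, so

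$$z_k-c_k=z_l-c_l+|\xi|\Big(1-\frac{\mu_l}{\mu_k}\Big)+O\Big(\frac{\log\mu_k}{\mu_k}\Big).$$

Along a further subsequence, $l$ is bounded or tends to infinity. If it is bounded, then $z_k\ge\bar c+|\xi|-o(1)$. If it tends to infinity, then $z_l=1$ and $c_l\le\bar c+o(1)$, so $z_k\ge1-o(1)$. This proves (3.13).

Suppose that $\bar c>0$. By (3.13) and (3.11), $b_k\ge|\kappa|\bar c-o(1)$ along the subsequence. By (3.5) there is a fixed $\varepsilon>0$ such that $b_\nu\ge|\kappa|\bar c/2$ as long as $\eta_k+\dots+\eta_{\nu-1}\le\varepsilon$. Some later $c_\nu$ is then at least $c_k+\varepsilon|\kappa|\bar c/2$, which contradicts the definition of $\bar c$.

Hence $\bar c\le0$, and by reflection $c_k\to0$. Now (3.13) and its reflection hold for the whole sequence and give $U_k\to P(-\xi)$. This proves (i).

For (ii), (2.4) gives

$$a\mu_k^2e_k=\int\xi V_k+\frac\kappa4\Big(\int V_k\Big)^2+o(1).$$

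Insert the profiles, using (3.10) and $\frac{|\kappa|}2M(b^*)=b^*$. The assertions on $\Lambda$ follow from $|\kappa|r^*=2(1-\log(1+r^*)/r^*)$.

For (iii), let $\tilde u\ge u$ belong to $\mathcal U_{\delta_*}$. Since $K<0$, (2.3) gives $\sigma[\tilde u]\le\sigma[u]$ on $|t-\tau|\le\delta_*$ when $\delta_*$ is small. So (1.3) preserves order on the invariant set $\mathcal U_{\delta_*}$.

Take $l$ so large that $u_l\in\mathcal U_{\delta_*}$ and $|c_k|\le1/2$ for $k\ge l$. Put $\varepsilon=\min\{\tilde c_l-c_l,1/2\}$. By induction,

$$\tilde c_{k+1}\ge P(c_{k+1}+\varepsilon)=c_{k+1}+\varepsilon\quad\text{for }k\ge l.$$

The perturbed sequence converges to $u^*$ by Proposition 3.1, so (i) applies to it. Of the three profiles, only $W_{b^*}$ is positive at $0$. Q.E.D.

Finally we drop (C2) and allow zeros of any multiplicity. We write $\asymp$ for two-sided bounds with positive constants.

**Theorem 3.6.** *Consider $J(u)=g(x(T))$ with $\dot x=Ax+Bu$ and $m=1$. Assume that the constant pair $(A,B)$ is controllable, that $A$ has real eigenvalues, and that $g$ is strongly convex with Lipschitz gradient. Let $u^*$ be optimal, with $\nabla g(x^*(T))\ne0$ and at least one switching time in $(0,T)$. Put $\vartheta=1$ if $\dot\sigma^*\neq0$ at every switching time, and $\vartheta=3$ otherwise.*

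*If $u_0$ is Lipschitz and $0<\lambda_{\min}\le\lambda_k\le1/L$, where $L$ is a Lipschitz constant of $\nabla J$, then*

$$\|u_k-u^*\|^2\asymp\|u_k-u^*\|_1\asymp k^{-1/\vartheta},\qquad J(u_k)-J^*\asymp k^{-1-1/\vartheta}.$$

**Proof.** Every $\sigma[u]$ belongs to the $n$-dimensional space $\mathcal E$ of functions $t\mapsto\zeta^\top e^{A(T-t)}B$, $\zeta\in\mathbb R^n$, and $\sigma^*\not\equiv0$. Since the spectrum is real, Rolle's theorem shows that a nonzero element of $\mathcal E$ has at most $n-1$ real zeros, counted with multiplicity. Hence every Hermite interpolation problem with at most $n$ conditions is solvable in $\mathcal E$.

Choose $\varphi\in\mathcal E$ by prescribing the following data at the zeros $\tau\in[0,T]$ of $\sigma^*$:

- $\varphi(\tau)=0$ at a switching time that is a simple zero;
- $\varphi(\tau)=0$ and $\dot\varphi(\tau)=-u^*(\tau+)$ at any other switching time;
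- $\varphi(\tau)=-u^*(\tau)$ at a zero where $u^*$ does not switch, with one-sided values at the endpoints.

The number of conditions does not exceed the total multiplicity of the zeros. Let $Z$ be the set of switching times. For small $\varepsilon>0$ the function $\psi=\sigma^*+\varepsilon\varphi$ satisfies $-u^*\psi\ge\beta\operatorname{dist}(t,Z)$. Indeed, this holds near each zero by construction, and elsewhere $\sigma^*$ dominates.

Let $v=u-u^*$, $e=J(u)-J^*$ and $z=x[u](T)-x^*(T)$. Strong convexity gives $e\ge\langle\sigma^*,v\rangle+\beta|z|^2$, where both terms are nonnegative. Also $\langle\varphi,v\rangle=\zeta^\top z$ for a fixed $\zeta$, and $e$ is bounded on $\mathcal U$. By Lemma 2.2,

$$\beta\|v\|_1^2\le\langle\psi,v\rangle\le e+C|z|\le C\sqrt e.$$

If $\vartheta=1$, let $N$ be a small neighbourhood of the non-switching zeros. Then $\int_N|v|\le C\langle\psi,v\rangle\le C\sqrt e$. Lemma 2.2, applied to $\sigma^*$ and $v\mathbf 1_{[0,T]\setminus N}$, gives the same bound outside $N$. In both cases, therefore,

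$$J(u)-J^*\ge\beta\|u-u^*\|_1^{\vartheta+1}\quad\text{for all }u\in\mathcal U. \tag{3.14}$$

Since $\|v\|^2\le2\|v\|_1$, Lemma 2.3 applies with $\theta=\vartheta$ and gives $\|v_k\|^2\le Ck^{-1/\vartheta}$. Summing its inequality from $\lfloor k/2\rfloor$ to $k-1$ yields $e_k\le Ck^{-1-1/\vartheta}$. Then (3.14) gives $\|v_k\|_1\le Ck^{-1/\vartheta}$.

For the lower bounds let $\tau$ be a switching time, chosen with $\dot\sigma^*(\tau)=0$ if $\vartheta=3$. If $\vartheta=1$, (3.2) gives $|\dot u_k|\le Ck$. If $\vartheta=3$, then $\tau$ is a zero of odd order at least three, so $|\dot\sigma^*(t)|\le C(t-\tau)^2$. Moreover, $\|\dot\sigma_\nu-\dot\sigma^*\|_\infty\le C\sqrt{e_\nu}\le C\nu^{-2/3}$. By (3.2),

$$|\dot u_k(t)|\le C+Ck(t-\tau)^2+C\sum_{\nu=1}^{k}\nu^{-2/3}\le Ck^{1/3}\quad\text{for }|t-\tau|\le k^{-1/3}.$$

At least one of the one-sided limits of $|v_k|$ at $\tau$ is at least $1$. In both cases it follows that $|v_k|\ge1/2$ on an interval of length $\beta k^{-1/\vartheta}$. This bounds both norms from below, and (3.14) then bounds $e_k$ from below. Q.E.D.

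**Remark 3.7.** Zeros of arbitrarily high order occur in this class. For a chain of $n$ integrators, $\mathcal E$ consists of all polynomials of degree less than $n$. Given a nonzero polynomial $\zeta^\top e^{A(T-t)}B$, let $u^*$ be its negative sign and take $g(x)=\frac12|x-x^*(T)+\zeta|^2$. Then this polynomial is the switching function and $u^*$ is optimal. Zeros at which the control does not switch have no influence on the exponent in Theorem 3.6.

## 4 Illustrations

The numbers in this section are evaluations of the formulas above.

**Example 4.1.** Consider the double integrator of [11, Example 4.2]:

$$\text{minimize }\tfrac12|x(5)|^2,\qquad \dot x_1=x_2,\quad \dot x_2=u,\quad x(0)=(6,1).$$

The optimal control switches once, at $\tau\approx3.5174$, and $\sigma^*(t)=x_2^*(5)+(5-t)x_1^*(5)$. Hence $a=x_1^*(5)\approx0.698$ and $K=1+(5-\tau)^2>0$. For every Lipschitz starting control and every constant stepsize $\lambda\le1/L$, Corollary 3.4 gives

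$$\lambda k\,\|u_k-u^*\|^2\to\frac2{3a}\approx0.955,\qquad (\lambda k)^2\big(J(u_k)-J^*\big)\to\frac1{3a}\approx0.478.$$

**Example 4.2.** The following family adds a terminal cost to an example of the type used in [11]. For $|\kappa|<1$ consider

$$\text{minimize }\int_0^2(t-1)u(t)\,dt+\frac\kappa4x(2)^2,\qquad \dot x=u,\quad x(0)=0.$$

Here $u^*(t)=-\operatorname{sgn}(t-1)$, $a=1$ and $K=\kappa/2$. Take $\lambda_k=1$ and $u_0\equiv c_0\in(0,1)$. The proof of Proposition 3.1(ii) has no error terms in this example and applies with $\delta_*=1$, so $u_k\to u^*$.

For $\kappa=0$ we have $u_k(1)=c_0$ for all $k$. For $\kappa<0$ the iteration preserves order, and the sequence starting from $0$ is odd about $t=1$. Hence $x[u_k](2)\ge0$ and $u_k(1)\ge c_0$, which selects the profile $W_{b^*}$. Corollary 3.4 and Theorem 3.5 give

$$\lim_{k\to\infty}k^2\big(J(u_k)-J^*\big)=\begin{cases}1/3,&\kappa>0,\\ 1/3+c_0^2,&\kappa=0,\\ \Lambda^3/6>4/3,&\kappa<0.\end{cases}$$

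The limit jumps by a factor of four as $\kappa$ crosses zero, although the optimal control and its switching function do not change. For $\kappa=-1/2$ we find $r^*\approx1.624$, and the limit is about $19.9$.

## 5 Concluding remarks

For simple interior zeros and a positive definite curvature matrix, the example without dynamics in [11] describes the GPM exactly to leading order. With singular curvature the iterates can retain a trace of the starting control. With negative curvature the symmetry of the layer can break, and with multiple zeros the exponent itself can change.

Theorem 3.5 is restricted to one switch because its proof uses comparison. For several switches and an indefinite curvature matrix, we do not know whether the rescaled iterates always converge. The limit profile in the case $\vartheta=3$ of Theorem 3.6 also remains to be determined.

## References

[1] Agrachev A.A., Stefani G., Zezza P.: Strong optimality for a bang-bang trajectory. SIAM J. Control Optim., 41(4), 991–1014 (2002)

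[2] Angeli D., Sontag E.D.: Monotone control systems. IEEE Trans. Automat. Control, 48(10), 1684–1698 (2003)

[3] Bungert L., Burger M.: Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. arXiv:1906.09856 (2019)

[4] Carrillo J.A., Toscani G.: Asymptotic $L^1$-decay of solutions of the porous medium equation to self-similarity. Indiana Univ. Math. J., 49(1), 113–142 (2000)

[5] Dunn J.C.: Global and asymptotic convergence rate estimates for a class of projected gradient processes. SIAM J. Control Optim., 19(3), 368–400 (1981)

[6] Felgenhauer U.: On stability of bang-bang type controls. SIAM J. Control Optim., 41(6), 1843–1867 (2003)

[7] Goh B.S.: Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control, 4(4), 716–731 (1966)

[8] Kunisch K., Walter D.: On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217 (2021)

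[9] Nikol'skii M.S.: Convergence of the gradient projection method in optimal control problems. Comp. Math. Model., 18(2), 148–156 (2007)

[10] Pörner F., Wachsmuth D.: An iterative Bregman regularization method for optimal control problems with inequality constraints. Optimization, 65(12), 2195–2215 (2016)

[11] Preininger J., Vuong P.T.: On the convergence of the gradient projection method for optimal control problems with bang-bang solutions. Research Report 2017-10, ORCOS, TU Wien (2017); journal version in Comput. Optim. Appl., 70(1), 221–238 (2018). Statement numbers refer to the report.

[12] Seydenschwanz M.: Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions. Comput. Optim. Appl., 61(3), 731–760 (2015)

[13] Tröltzsch F., Wachsmuth D.: On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191 (2017)
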